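\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Concave Envelope Approach to Time-Inconsistent Optimal Stopping of One-Dimensional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller showed that a stopping problem for one-dimensional Brownian motion, whose objective is non-linear in the expected stopping time, reduces to a control problem with one more state variable. We give an elementary proof, valid for continuous payoffs bounded above by a quadratic. After a change of variables, the value of the control problem is the concave envelope of the payoff placed on a parabola. The same formula shows that this value is a viscosity solution, in the usual sense, of the associated Hamilton-Jacobi-Bellman equation. Miller's accompanying uniqueness theorem is false as stated. We give a counterexample and, under his growth assumption on the payoff, prove uniqueness with a corrected condition at infinity. The proofs do not use martingale representation, dynamic programming, or the Crandall-Ishii lemma.
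\end{abstract}

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion. The problem of maximizing $\E[f(W_\tau)]+g(\E[\tau])$ over stopping times $\tau$ is time-inconsistent when $g$ is non-linear. The main result of Miller \cite{Miller} is that its value equals $\sup_{y\ge0}[w(x,y)+g(y)]$, where $w$ is the value of an ordinary control problem. The second state variable $Y$ of that problem is the expected time left before stopping. Miller then studies $w$ through a Hamilton-Jacobi-Bellman (HJB) equation.

The existing arguments use a different tool at each stage. The reduction rests on the martingale representation theorem, both in \cite{Miller} and in the independent work of Ankirchner, Klein and Kruse \cite{AKK}. The viscosity property rests on a dynamic programming principle. This is invoked without proof in \cite{Miller}; Bayraktar and Yao \cite{BY} prove one for general diffusions under an inequality constraint. Uniqueness is approached in \cite{Miller} by doubling variables and the Crandall-Ishii lemma.

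We replace all three tools by one observation. The pair $(W,W^2+Y)$ is a planar martingale, stopped when it hits the parabola $z=x^2$, and the control simply chooses the slope along which it moves. Hence $w$ is the concave envelope of $f$ placed on that parabola. Jensen's inequality gives one bound, and moving along finitely many straight segments gives the other. In the same coordinates, the HJB equation says that the largest eigenvalue of the Hessian vanishes, so solutions need only be compared with planes. From probability we use only It\^o's formula for $W^2$, basic properties of the It\^o integral, and the exit of Brownian motion from an interval. In particular, the filtration need not be Brownian.

This proves Miller's main result in full, along with his results on concavity and nearly optimal stopping times. One of his statements has to be corrected. Theorem~4 of \cite{Miller} asserts, under a growth assumption on $f$, that $w$ is the unique viscosity solution $u$ for which $u-f$ grows linearly. The Hamiltonian is discontinuous, and the assertion fails however this is handled. With the definition adopted in \cite{Miller}, $w$ need not be a solution. With the usual definition, it need not be the only one. Under the same assumption on $f$, we prove uniqueness in the usual sense once the slope at infinity is prescribed. We also prove that any continuous solution in Miller's sense equals $w$. That the discontinuity affects the subsolution property was already noted in \cite{AKK,BY}.

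The closest earlier work is that of Ankirchner, Kazi-Tani, Klein and Kruse \cite{AKKK}. They use Skorokhod embedding to turn expectation-constrained stopping into a linear problem over measures, and show that three atoms suffice. Our formula for the constrained value is a Brownian, equality-constrained form of their reduction. Optimization over the stopped law also appears in \cite{XZ}, and links between constrained stopping, embedding and Monge-Amp\`ere equations are proposed in \cite{Robinson}. The convex-hull view of moment problems is classical \cite{Kemperman}. Our stopping times are the successive exit times of Chacon and Walsh \cite{CW}, in the order that gives the Az\'ema-Yor embedding \cite{AY}.

On the analytic side, the eigenvalue equation for envelopes is due to Oberman \cite{Oberman}. Oberman and Silvestre \cite{OS} treat its Dirichlet problem on bounded domains and give a control interpretation; see also \cite{BCS} for envelopes attained by motion along segments. The viscosity description of concavity is known \cite{ALL,Oberman}, and so is comparison with affine functions \cite{HL}. We prove the versions that we need. Our contribution is to show that these simple ideas suffice for both Miller's control problem and his equation.

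Section~\ref{S:form} states the problem. Section~\ref{S:equiv} proves the main result, and Section~\ref{S:visc} treats the HJB equation and concavity. Section~\ref{S:end} contains the counterexample. Statement numbers from \cite{Miller} refer to the arXiv version.

\section{Problem Formulation}\label{S:form}

Let $\mathbb{F}$ be a filtration satisfying the usual conditions. Under $\mathbb{P}^x$, let $W$ be a one-dimensional $\mathbb{F}$-Brownian motion started at $x$. Write $\mathcal{T}_x$ for the set of stopping times with $\E^x[\tau^2]<\infty$, and $\mathcal{T}_{x,y}$ for the subset with $\E^x[\tau]=y$. Write $\mathcal{A}$ for the set of progressively measurable real processes with $\E^x\int_0^\infty\alpha_t^2\,dt<\infty$.

Throughout, $f:\R\to\R$ and $g:[0,\infty)\to\R$ are continuous, and $f(x)\le C(1+x^2)$ for some constant $C$. This covers \cite{Miller}, where $f$ is bounded above.

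\begin{defn}
The time-inconsistent and the constrained stopping problems have the values
\[
v(x):=\sup_{\tau\in\mathcal{T}_x}\big\{\E^x[f(W_\tau)]+g(\E^x[\tau])\big\},
\qquad
\tilde w(x,y):=\sup_{\tau\in\mathcal{T}_{x,y}}\E^x[f(W_\tau)].
\]
\end{defn}

\begin{defn}
For $y\ge0$ and $\alpha\in\mathcal{A}$, put
\[
Y^\alpha_t:=y-t+\int_0^t\alpha_s\,dW_s,\qquad \tau^\alpha:=\inf\{t\ge0: Y^\alpha_t=0\}.
\]
The auxiliary control problem has the value $w(x,y):=\sup_{\alpha\in\mathcal{A}}\E^x[f(W_{\tau^\alpha})]$.
\end{defn}

The main result of \cite{Miller} (equation (3) and Theorems 1 and 2 there) is that $w=\tilde w$ and
\begin{equation}\label{E:main}
v(x)=\sup_{y\ge0}\,[w(x,y)+g(y)].
\end{equation}

\section{Equivalence with the Time-Consistent Problem}\label{S:equiv}

We introduce an explicit function $F$ and prove the cycle of inequalities $w\le\tilde w\le F\le w$.

\subsection{Concave Envelope over a Parabola}

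Let $D:=\{(x,z):z\ge x^2\}$, and parametrize its boundary by $\pi(x):=(x,x^2)$. The set $D$ is strictly convex: the open segment between two distinct points of $D$ lies in its interior. For $p\in D$, define
\begin{equation}\label{E:F}
F(p):=\sup\Big\{\sum_i\theta_if(x_i)\;:\;p=\sum_i\theta_i\pi(x_i)\Big\},
\end{equation}
where the supremum is over finite convex combinations.

\begin{lem}\label{L:F}
$F$ is the least concave function on $D$ with $F\circ\pi\ge f$. It is finite and continuous, and $F\circ\pi=f$.
\end{lem}

\begin{proof}
The point $(x,x^2+y)$ is the midpoint of $\pi(x\pm\sqrt y)$, so
\begin{equation}\label{E:two}
F(x,x^2+y)\ge\tfrac12f(x-\sqrt y)+\tfrac12f(x+\sqrt y).
\end{equation}
A concave $G$ with $G\circ\pi\ge f$ dominates every sum in \eqref{E:F}, so $G\ge F$. In particular $F\le C(1+z)$. Mixing representations of two points shows that $F$ is concave, and hence continuous in the interior.

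Given $x_0$ and $\epsilon>0$, choose $K$ with $f(x)\le f(x_0)+\epsilon+K(x-x_0)^2$ for all $x$. Then $F(x,z)\le f(x_0)+\epsilon+K(z-2x_0x+x_0^2)$. With \eqref{E:two}, this shows that $F$ is continuous at $\pi(x_0)$ and equals $f(x_0)$ there.
\end{proof}

\subsection{Control along Segments}

For $\alpha\in\mathcal{A}$, put $Z:=W^2+Y^\alpha$. The pair $(W,Z)$ starts at $(x,x^2+y)$ and first meets the parabola at time $\tau^\alpha$. By It\^o's formula,
\[
dZ=(2W+\alpha)\,dW .
\]
So the control $\alpha=s-2W$, with $s$ constant, moves the pair along a line of slope $s$.

\begin{lem}\label{L:segments}
Let $(x,x^2+y)=\sum_{i=1}^n\theta_i\pi(x_i)$ be a convex combination with $x_1<\dots<x_n$ and all $\theta_i>0$. Then some $\alpha\in\mathcal{A}$ satisfies $\mathbb{P}^x[W_{\tau^\alpha}=x_i]=\theta_i$ for every $i$.
\end{lem}

\begin{proof}
If $n=1$, then $y=0$ and $\tau^\alpha=0$. Otherwise we split off the atoms one at a time, from the left. Put
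\[
r_k:=\sum_{i\ge k}\theta_i,\qquad p_k:=\frac1{r_k}\sum_{i\ge k}\theta_i\pi(x_i),
\]
and let $m_k$ be the first coordinate of $p_k$. Then $p_1$ is the starting point, $p_n=\pi(x_n)$, and for $k<n$,
\begin{equation}\label{E:split}
p_k=\frac{\theta_k}{r_k}\,\pi(x_k)+\frac{r_{k+1}}{r_k}\,p_{k+1},\qquad x_k<m_k<m_{k+1}.
\end{equation}
Let $s_k$ be the slope of the segment from $\pi(x_k)$ to $p_{k+1}$. Set $\sigma_0:=0$ and, for $1\le k<n$,
\[
\sigma_k:=\inf\{t\ge\sigma_{k-1}:W_t\notin(x_k,m_{k+1})\},\qquad
\alpha_t:=s_k-2W_t\ \text{ on }(\sigma_{k-1},\sigma_k].
\]
Set $\alpha:=0$ at all other times. The time $\sigma_{n-1}$ is at most the exit time of $W$ from $(x_1,x_n)$, which is integrable, and $\alpha$ is bounded. Thus $\alpha\in\mathcal{A}$.

Suppose that $(W,Z)$ is at $p_k$ at time $\sigma_{k-1}$. It then stays in the open segment between $\pi(x_k)$ and $p_{k+1}$ until time $\sigma_k$, when it reaches an endpoint. By optional stopping and \eqref{E:split}, this endpoint is $p_{k+1}$ with conditional probability $r_{k+1}/r_k$. If it is $\pi(x_k)$ instead, all later stages have length zero.

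By induction, the pair is at $p_k$ at time $\sigma_{k-1}$ with probability $r_k$, and it ends at $\pi(x_k)$ with probability $\theta_k$. The open segments avoid the parabola, so $\tau^\alpha=\sigma_{n-1}$.
\end{proof}

\begin{thm}\label{T:main}
For all $x\in\R$ and $y\ge0$,
\[
w(x,y)=\tilde w(x,y)=F(x,x^2+y).
\]
Moreover, the identity \eqref{E:main} holds.
\end{thm}

\begin{proof}
For $y=0$ all three quantities equal $f(x)$. Let $y>0$, so that $p:=(x,x^2+y)$ is interior to $D$.
\begin{enumerate}
\item Let $\alpha\in\mathcal{A}$. The martingale $M:=\int\alpha\,dW$ is bounded in $L^2$, so it converges and $Y^\alpha_t\to-\infty$. Hence $\tau^\alpha$ is finite, and $\tau^\alpha=y+M_{\tau^\alpha}$ is square-integrable with mean $y$. Thus $w(x,y)\le\tilde w(x,y)$.

\item Let $\tau\in\mathcal{T}_{x,y}$. Since $W_\tau-x=\int_0^\infty\mathbf 1_{\{t\le\tau\}}dW_t$ has mean $0$ and variance $y$, we have $\E^x[\pi(W_\tau)]=p$. Take an affine $L\ge F$ with $L(p)=F(p)$. Then
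\[
\E^x[f(W_\tau)]\le\E^x[L(\pi(W_\tau))]=L(p)=F(p).
\]
Thus $\tilde w(x,y)\le F(p)$.

\item By Lemma~\ref{L:segments}, every sum in \eqref{E:F} is the payoff of a control. Thus $F(p)\le w(x,y)$.
\end{enumerate}
Finally, sorting stopping times by their mean, as in \cite{PP,Miller}, gives $v(x)=\sup_{y\ge0}[\tilde w(x,y)+g(y)]$. This is \eqref{E:main}.
\end{proof}

\subsection{Nearly Optimal Stopping Times}

\begin{cor}[{\cite[Theorem 3]{Miller}}]
Let $\epsilon\ge0$. If $y$ is $\epsilon$-optimal in \eqref{E:main} and $\alpha$ is $\epsilon$-optimal for $w(x,y)$, then $\tau^\alpha$ is $2\epsilon$-optimal for $v(x)$.
\end{cor}

\begin{proof}
Since $\tau^\alpha\in\mathcal{T}_{x,y}$, its payoff is at least $w(x,y)-\epsilon+g(y)\ge v(x)-2\epsilon$.
\end{proof}

For $\epsilon>0$, Lemma~\ref{L:segments} provides such a control, built from finitely many exit times.

\section{Viscosity Characterization and Concavity}\label{S:visc}

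The HJB equation of the auxiliary problem is
\begin{equation}\label{E:HJB}
u_y-H(D^2u)=0\ \text{ in }\R\times(0,\infty),\qquad u(\cdot,0)=f,
\end{equation}
where
\[
H(X):=\sup_{a\in\R}\big[\tfrac12X_{11}+aX_{12}+\tfrac12a^2X_{22}\big]\in(-\infty,\infty].
\]
The function $H$ is lower semicontinuous. It is finite and continuous where $X_{22}<0$, and its upper semicontinuous envelope is $+\infty$ elsewhere. The usual definition by semicontinuous envelopes \cite{CIL,BY} therefore takes the following form.

\begin{defn}\label{D:visc}
Let $u:\R\times[0,\infty)\to\R$. Below, $\phi$ ranges over $C^2$ functions, and only extrema with $y>0$ are considered.
\begin{enumerate}
\item $u$ is a supersolution if it is lower semicontinuous, $u(\cdot,0)\ge f$, and $\phi_y\ge H(D^2\phi)$ at every local minimum of $u-\phi$.
\item $u$ is a subsolution if it is upper semicontinuous, $u(\cdot,0)\le f$, and $\phi_y\le H(D^2\phi)$ at every local maximum of $u-\phi$ at which $\phi_{yy}<0$.
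\item A locally bounded $u$ is a viscosity solution if its upper semicontinuous envelope $u^*$ is a subsolution and its lower semicontinuous envelope $u_*$ is a supersolution.
\end{enumerate}
A subsolution or solution is called \emph{unrelaxed} if the inequality in (2) holds without the restriction $\phi_{yy}<0$.
\end{defn}

The unrelaxed notion is that of \cite[Definition 2.1]{DL}, which is adopted in \cite{Miller}. For uniqueness we use Miller's assumption on the payoff.

\begin{assumption}\label{A:growth}
For some $\beta,\gamma\ge0$ and every $x\in\R$, we have $|f(x)+\beta x^2|\le\gamma(1+|x|)$.
\end{assumption}

\subsection{The Equation in the New Coordinates}

Write $u(x,y)=U(x,x^2+y)$ and $\phi(x,y)=\Phi(x,x^2+y)$. We call $U:D\to\R$ a sub- or supersolution when $u$ is one. The chain rule gives $\phi_{yy}=\Phi_{zz}$ and
\[
\tfrac12\phi_{xx}+a\phi_{xy}+\tfrac12a^2\phi_{yy}-\phi_y=\tfrac12\,e^\top D^2\Phi\,e,\qquad e=(1,2x+a)^\top .
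\]
As $a$ varies, $e$ runs through all non-vertical directions. The interior conditions in Definition~\ref{D:visc} thus become:
\begin{itemize}
\item for a supersolution, $D^2\Phi$ is negative semidefinite at local minima of $U-\Phi$;
\item for a subsolution, $D^2\Phi$ is not negative definite at local maxima of $U-\Phi$.
\end{itemize}

\begin{lem}\label{L:super}
A lower semicontinuous $U:D\to\R$ with $U\circ\pi\ge f$ is a supersolution if and only if it is concave.
\end{lem}

This standard fact is proved in the Appendix. For subsolutions we need the slope at infinity,
\[
\rho(U):=\limsup_{(x,z)\in D,\ z\to\infty}\frac{U(x,z)}{z}.
\]
Since $|x|\le\sqrt z$ on $D$, an affine function $L$ satisfies $L/z\to L_z$. Hence every affine majorant $L$ of $U$ has $L_z\ge\rho(U)$.

\begin{lem}\label{L:sub}
Let $U$ be a subsolution, and let $L$ be affine with $L\circ\pi\ge f$ and $L_z\ge\rho(U)$. Then $U\le L$.
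\end{lem}

\begin{proof}
The function $\psi:=2z-x^2+\log(1+z)$ has negative definite Hessian, and $\psi\ge z\ge0$ on $D$. For $\epsilon>0$, the function $U-L-\epsilon\psi$ tends to $-\infty$ as $z\to\infty$, so it attains its maximum over $D$. The subsolution property rules out an interior maximum, and on the parabola the function is at most $0$. Let $\epsilon\to0$.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{thm}\label{T:visc}
\begin{enumerate}
\item[(a)] The function $w$ is a continuous viscosity solution of \eqref{E:HJB}, and it lies below every supersolution.
\item[(b)] Under Assumption~\ref{A:growth},
\begin{equation}\label{E:bound}
|w(x,y)+\beta(x^2+y)|\le\gamma\big(1+\sqrt{x^2+y}\big),
\end{equation}
so $w-f$ has linear growth. Moreover, $w$ lies above every subsolution $u$ with
\begin{equation}\label{E:slope}
\limsup_{x^2+y\to\infty}\frac{u(x,y)}{x^2+y}\le-\beta .
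\end{equation}
Hence $w$ is the unique viscosity solution satisfying \eqref{E:slope}.
\item[(c)] Under Assumption~\ref{A:growth}, every continuous unrelaxed solution equals $w$, whatever its growth.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{T:main}, $w$ becomes $F$ in the new coordinates.

(a) Lemmas~\ref{L:F} and~\ref{L:super} show that $F$ is continuous, takes the boundary values, and is the least supersolution. Suppose it is not a subsolution. Then some $\Phi$ touches $F$ locally from above at an interior point $p$, with $D^2\Phi(p)$ negative definite. Let $L$ be the tangent plane of $\Phi$ at $p$. On a small circle about $p$ we have $F-L\le-\delta$ for some $\delta>0$. Since $F-L$ is concave and vanishes at $p$, this bound persists outside the circle, and in particular on the parabola. Minimality of $F$ gives $F\le L-\delta$ on $D$, which is false at $p$.

(b) In any representation $(x,z)=\sum_i\theta_i\pi(x_i)$ we have $\sum_i\theta_ix_i^2=z$ and $\sum_i\theta_i|x_i|\le\sqrt z$. Averaging Assumption~\ref{A:growth} gives \eqref{E:bound}, and so $\rho(F)=-\beta$.

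Condition \eqref{E:slope} says that $\rho(U)\le-\beta$. Let $L$ be a supporting plane of $F$ at an interior point $p$. Then $L_z\ge\rho(F)\ge\rho(U)$, so Lemma~\ref{L:sub} gives $U(p)\le L(p)=F(p)$. If a viscosity solution $u$ satisfies \eqref{E:slope}, then so does $u^*$, and we obtain $u^*\le w\le u_*$.

(c) Let $U$ be a continuous unrelaxed solution. It is concave and dominates $F$, so $c:=\rho(U)$ is finite and at least $-\beta$. By (b), it suffices to exclude $c>-\beta$.

In that case put $\delta:=(c+\beta)/2>0$. The function $f(x)-(c-\delta)x^2=f(x)+\beta x^2-\delta x^2$ attains its maximum $m$ at some $x_0$. So the concave function
\[
\Phi(x,z):=m+cz-\delta x^2
\]
satisfies $\Phi\circ\pi\ge f$, with equality at $x_0$. Lemma~\ref{L:sub} applies to each tangent plane of $\Phi$, and gives $U\le\Phi$. Now let $L$ be a supporting plane of $U$ at $p:=(x_0,x_0^2+1)$. Since $L_z\ge c$,
\[
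U(p)=L(\pi(x_0))+L_z\ge f(x_0)+c=\Phi(p).
\]
Thus $U-\Phi$ has a maximum at $p$. In the original coordinates $\phi=m+cy+(c-\delta)x^2$, so $\phi_y=c>c-\delta=H(D^2\phi)$. This contradicts the unrelaxed subsolution property.
\end{proof}

\subsection{Concavity of the Outer Problem}

\begin{cor}\label{C:conc}
For each $x$, the map $y\mapsto w(x,y)$ is concave and continuous. Hence $y\mapsto w(x,y)+g(y)$ is concave whenever $g$ is. If Assumption~\ref{A:growth} holds and $g(y)\le\lambda y$ for some $\lambda<\beta$ and all $y$, then the supremum in \eqref{E:main} is attained.
\end{cor}

\begin{proof}
The map $w(x,\cdot)$ is the restriction of $F$ to a vertical half-line. Under the last hypotheses, \eqref{E:bound} shows that the continuous function $w(x,y)+g(y)$ tends to $-\infty$ as $y\to\infty$.
\end{proof}

This contains Proposition 1 and Theorem 5 of \cite{Miller}. The latter assumes $\lambda<\beta-\gamma$.

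\section{Counterexample and Concluding Remarks}\label{S:end}

\subsection{Failure of the Linear Growth Characterization}

A single payoff refutes Theorem 4 of \cite{Miller} under both notions of solution.

\begin{prop}
Let $f(x)=-\sqrt{1+x^2}$, which is bounded above and satisfies Assumption~\ref{A:growth} with $\beta=0$ and $\gamma=1$. Then $w(x,y)=f(x)$, and $w$ is not an unrelaxed solution of \eqref{E:HJB}. On the other hand, $u(x,y)=f(x)+cy$ is a viscosity solution for every $c\ge0$, and $u-f$ has linear growth.
\end{prop}

\begin{proof}
Since $f$ is concave, minimality gives $F(x,z)\le f(x)$. The concave function $F(x,\cdot)$ is $o(z)$ by \eqref{E:bound}, so it is non-decreasing and $F(x,z)\ge f(x)$. Thus $w=f$. The test function $\phi=w$ has $\phi_y=0>f''/2=H(D^2\phi)$, so $w$ is not an unrelaxed subsolution.

The function $u$ corresponds to $U=f(x)+c(z-x^2)$, which is concave and hence a supersolution. At a local maximum of $u-\phi$ we have $\phi_{yy}\ge u_{yy}=0$, so the interior subsolution condition is vacuous.
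\end{proof}

\begin{remark}
The comparison principle \cite[Lemma 3]{Miller} also fails under both notions. For $f=0$, the function $h(x,y)=\sqrt{1+y^2}-1$ is an unrelaxed subsolution, because $h_{yy}>0$ forces $H(D^2\phi)=\infty$ for every test function. Yet it grows linearly and exceeds the solution $0$. The function equal to $h$ for rational $y$ and to $0$ otherwise shows that continuity is needed in Theorem~\ref{T:visc}(c).
\end{remark}

\subsection{Monge-Amp\`ere Form and Scope of the Method}

For smooth $u$, the chain rule gives $(u_{xx}-2u_y)u_{yy}-u_{xy}^2=\det D^2U$. The equation of Monge-Amp\`ere type found in \cite[Section 5.2]{Miller} is therefore the classical equation $\det D^2U=0$ on $D$.

Our argument uses that $W$ is one-dimensional, and it does not cover the extensions sketched in Sections 5.1 and 5.3 of \cite{Miller}. It also does not show that every stopping time has the form $\tau^\alpha$. That is the purpose of martingale representation in \cite{Miller}, and the proof of Theorem~\ref{T:main} does not need it.

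\appendix
\section{Proof of Lemma~\ref{L:super}}

\begin{proof}
Let $U$ be concave, and let $U-\Phi$ have an interior local minimum at $p$. For small $h\in\R^2$,
\[
\Phi(p+h)+\Phi(p-h)-2\Phi(p)\le U(p+h)+U(p-h)-2U(p)\le0 .
\]
Hence $D^2\Phi(p)$ is negative semidefinite.

Conversely, suppose that $U$ is not concave. Then there are a segment $S\subset D$ and an affine $L$ such that $U=L$ at the endpoints of $S$ and $U<L$ somewhere on $S$. Choose affine coordinates $(\xi,\eta)$ in which $S=[0,1]\times\{0\}$. For small $\epsilon>0$, the function $G:=U-L+\epsilon\xi(1-\xi)$ takes a value $-\delta<0$ on $S$.

Let $q_j$ minimize $G+j\eta^2$ over the compact set $Q:=D\cap\{0\le\xi\le1,\ |\eta|\le1\}$. The minimum is at most $-\delta$, and $G$ is bounded below on $Q$. So a subsequence of $q_j$ converges to some $q\in S$, and $G(q)\le-\delta$ by lower semicontinuity. Then $q$ is not an endpoint of $S$, so it is interior to $Q$ by strict convexity of $D$. Some $q_j$ is therefore an interior local minimum of $U-\Phi$, where $\Phi:=L-\epsilon\xi(1-\xi)-j\eta^2$. Since $\Phi_{\xi\xi}=2\epsilon>0$, the function $U$ is not a supersolution.
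\end{proof}

\end{document}
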